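# Sharp Approximation Error Bounds for Radial Kernels of Finite Smoothness in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform approximation of convolutions $k*\lambda$, with $\lambda\in\mathcal L_1(\mathbb R^d)$, by $n$ radial computational units is studied when the number $d$ of variables may grow with $n$. For monotone radial kernels, Statistical Learning Theory gives the error bound $\sqrt{d/n}$, whatever the smoothness of $k$. Here the worst-case error is estimated from both sides for kernels of Hölder smoothness $s\ne1$, with constants independent of $n$ and $d$. For $d\ge\ln^2n$, its exact order is $\min\{d,n\}^{(1-s)/2}/\sqrt n$ if $s<1$, and $(\ln n)^{1-s}/\sqrt n$ if $s>1$. For $5\ln n\le d\le\ln^2n$, it is $(\ln n)^{-s}\sqrt{d/n}$, within a factor $O(\sqrt{\ln\ln n})$. Thus, for $s>1$, the error stops growing with the dimension when $d$ reaches the order $\ln^2n$. The upper bounds use coefficients of equal modulus. The lower bounds allow arbitrary centers and widths, and real coefficients of bounded $\ell_1$ norm.

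**Keywords:** approximation error, model complexity, radial basis functions, curse of dimensionality, vector balancing, mutual information.

## 1 Introduction

A function with an integral representation $f=k*\lambda$ is an average of signed translates of $k$, so it can be approximated by sampling. Girosi [2] turned this observation into uniform error bounds in terms of VC dimension. Gnecco and Sanguineti [1] removed a logarithmic factor from them by means of Rademacher's complexity. For monotone radial kernels, their bound has the order $\sqrt{d/n}$.

This bound is the same for the indicator of a ball and for a kernel with many derivatives. For fixed $d$, smoothness is known to gain a factor $n^{-\beta/d}$ for some $\beta>0$ [3, 4, 5]. That factor is bounded below by a constant once $d\ge\ln n$, so it helps only when the model complexity is exponential in $d$.

We ask what should replace $\sqrt{d/n}$ when $d\ge\ln n$ and the kernel has a given smoothness $s$. The answer, in the worst case over such kernels, is the following.

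| | $5\ln n\le d\le\ln^2n$ | $d\ge\ln^2n$ |
|---|---|---|
| $0<s<1$ | $(\ln n)^{-s}\sqrt{d/n}$ | $\min\{d,n\}^{(1-s)/2}/\sqrt n$ |
| $s>1$ | $(\ln n)^{-s}\sqrt{d/n}$ | $(\ln n)^{1-s}/\sqrt n$ |

The orders for $d\ge\ln^2n$ are exact. The others hold within a factor $O(\sqrt{\ln\ln n})$. In particular, for $s>1$, the number of units needed for an accuracy $\eta$ in all dimensions has the exact order $\eta^{-2}(\ln(1/\eta))^{-2(s-1)}$.

Two facts explain the table. First, the frequencies of the radial profile below a small multiple of $\ln n$ can be approximated with an error much smaller than $n^{-1/2}$. Second, a component of frequency $\sigma$ has amplitude $O(\sigma^{-s})$ and behaves as if there were at most $\sigma^2$ variables.

Section 2 fixes the notation and Section 3 reviews earlier bounds. Section 4 proves the estimates. Section 5 treats unrestricted radial schemes and truncated-power kernels. Section 6 lists what remains open, and the Appendix states the auxiliary results we use.

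## 2 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. A radial kernel is $k(\mathbf x)=\phi(\|\mathbf x\|^2)$, where the *profile* $\phi$ does not depend on $d$. Positive semidefiniteness is not assumed. We set $g(u)\triangleq\phi(e^u)$.

On $\mathbb R$ we use the Fourier transform $\hat h(\xi)=\int h(u)e^{-i\xi u}du$. Fix a real even Schwartz function $V$ with $\hat V=1$ on $[-\frac12,\frac12]$ and $\hat V=0$ outside $[-1,1]$. Let $V_\sigma(u)\triangleq\sigma V(\sigma u)$. The Hölder–Zygmund space $\mathcal C^s$ consists of the bounded functions $h$ with
$$\sup_{\sigma\ge1}\sigma^s\|h-h*V_\sigma\|_\infty<\infty .$$
For noninteger $s$ it is the usual Hölder space. It is preserved by smooth cutoffs and, locally, by smooth changes of variable [6].

For $s>0$, $s\neq1$, let $\Phi^s$ be the family of continuous profiles such that $g\in\mathcal C^s$ and, for some $\alpha>0$ and all $q>0$,
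$$|\phi(q)-1|\le Cq^\alpha,\qquad|\phi(q)|\le Cq^{-\alpha}.\tag1$$
It contains every compactly supported $\phi\in\mathcal C^s$ with $\phi(0)=1$, and also the profile of $(1-\|\mathbf x\|)_+^s$.

For $B\ge2$, let $\Sigma_n$ be the set of networks
$$F(\mathbf x)=\sum_{i=1}^nc_i\,\phi\big(\|\mathbf x-\mathbf t_i\|^2/b_i\big),\qquad\mathbf t_i\in\mathbb R^d,\quad b_i>0,\quad\sum_i|c_i|\le B.$$
The worst-case error is
$$E_{n,d}\triangleq\sup_{\|\lambda\|_1\le1}\ \inf_{F\in\Sigma_n}\|k*\lambda-F\|_\infty .$$
As $k$ is uniformly continuous, the supremum does not change if $\lambda$ ranges over signed measures of total variation at most 1.

Positive constants $C,c$ may depend on $\phi$, $s$, and $B$, but never on $n$ or $d$. Throughout, $n$ exceeds such a constant and $d\ge\ln n$. We define
$$\sigma_*\triangleq\begin{cases}\ln n,&s>1,\\ \max\{\ln n,\sqrt{\min\{d,n\}}\},&s<1,\end{cases}\qquad
\varepsilon\triangleq\frac{\min\{\sqrt d,\sigma_*\}}{\sigma_*^s\sqrt n},\qquad L\triangleq\ln\Big(e+\frac{\ln^2n}d\Big).$$
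So $\varepsilon$ is the entry of the table in Section 1. Since $\varepsilon\ge n^{-1/2}(\ln n)^{-s}$, every power $n^{-1/2-c}$ is negligible with respect to $\varepsilon$. Finally, let
$$D(\sigma)\triangleq d\ln(1+\sigma^2/d),\qquad\theta\triangleq\min\{\tfrac1{20},\tfrac{|1-s|}8\},\qquad\sigma_\ell\triangleq2^\ell\theta\ln n\quad(\ell\ge0).$$
Note that $\sigma_*^{-s}\sqrt{D(\sigma_*)}\le C\sqrt{nL}\,\varepsilon$. By $Z_i$ we denote independent standard Gaussian variables, and by $I(\cdot\,;\cdot)$ the mutual information, with natural logarithms.

## 3 Available approximation bounds

Our starting point is the following result, whose proof does not use positive semidefiniteness.

**Theorem 3.1 (Gnecco & Sanguineti [1, Theorem 4.5])** *Let $k$ be bounded and let $h$ be the VC dimension of the family of its translates. For every $\lambda\in\mathcal L_1(\mathbb R^d)$ there exist $\mathbf t_i\in\mathbb R^d$ and $c_i\in\{-1,1\}$ such that*
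$$\Big\|k*\lambda-\frac{\|\lambda\|_1}n\sum_{i=1}^nc_ik(\cdot-\mathbf t_i)\Big\|_\infty\le C\|\lambda\|_1\sqrt{\frac hn}.$$

For nonincreasing profiles the level sets are balls, so $h\le d+1$. On bounded domains, the contraction principle [7] removes the dependence on $d$ for Lipschitz profiles, but leaves the rate $n^{-1/2}$. Faster rates are available in two situations.

- *Fixed dimension.* Mhaskar [3] proved bounds of order $n^{-1/2-\beta/d}\sqrt{\ln n}$ for smooth kernels. Mhaskar and Mao [4] obtained them with constants polynomial in $d$. For powers of the ReLU, Siegel [5] obtained bounds without the logarithm, with constants depending on $d$.
- *Positive-semidefinite kernels.* Under mild regularity conditions, Phillips and Tai [8] obtained the order $\sqrt{d\ln n}/n$; see also [9]. By Schoenberg's theorem [10], a profile is positive semidefinite in all dimensions only if it is a mixture of Gaussians. So, for large $d$, these results do not cover a fixed profile that is compactly supported or not analytic on $(0,\infty)$.

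Lower bounds for networks with bounded coefficients are usually derived from metric entropy [11, 12]. Storing every parameter with precision $n^{-C}$ loses a power of $\ln n$, which is the size of the effect studied here. We avoid this loss by passing the centers through a noisy channel.

## 4 Sharp estimates

### 4.1 Splitting the kernel

We write $k=P+R$, where
$$P(\mathbf x)\triangleq(g*V_{\sigma_0})(\ln\|\mathbf x\|^2),\qquad P(\mathbf 0)\triangleq1.$$
We first place $P$ in a Reproducing Kernel Hilbert Space (RKHS), at a cost exponential in its frequency. For functions of inner products, this idea appears in [13].

**Lemma 4.1** *There is a positive-semidefinite radial kernel $Q$ with $Q(\mathbf 0)=1$, whose RKHS $\mathcal H$ satisfies*
$$\|P(\cdot-\mathbf t)\|_{\mathcal H}\le M\triangleq Cn^{2\theta}\quad\text{for all }\mathbf t\in\mathbb R^d.$$
*If $s>1$, then for every $\tau>0$ the function $\tau Q$ is uniformly within $C/n$ of a sum of at most $Cn\tau$ functions $\pm n^{-1}\phi(\|\mathbf x\|^2/b)$.*

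**Proof.** Let $\gamma(u)\triangleq\exp(-e^u)$, so that $\widehat{\gamma'}(\xi)=-\Gamma(1-i\xi)$. By (1), $g_0\triangleq g-\gamma$ decays exponentially. In the sense of distributions,
$$\widehat{g'}=\mu\,\widehat{\gamma'},\qquad\mu(\xi)\triangleq1-\frac{i\xi\,\hat g_0(\xi)}{\Gamma(1-i\xi)}.$$
By Stirling's formula and Cauchy's estimates, $\mu$, $\mu'$, and $\mu''$ are $O(e^{1.6|\xi|})$. Hence the function $\eta$ with $\hat\eta=\mu\hat V_{\sigma_0}$ satisfies $|\eta(v)|\le Ce^{2\sigma_0}/(1+v^2)$. The functions $g*V_{\sigma_0}$ and $\gamma*\eta$ have the same derivative and vanish at $+\infty$. Therefore
$$P(\mathbf x)=\int\exp(-e^{-v}\|\mathbf x\|^2)\,\eta(v)\,dv.$$

Choose an interval $[-\delta,\delta]$ on which $\mu\ne0$. Let $\omega$ be the probability density proportional to
$$\frac{\sin^2(\delta v/2)}{v^2}+\frac{\cos^2(\delta v/2)}{(v-\pi/\delta)^2}.$$
Then $\hat\omega$ is supported in $[-\delta,\delta]$ and $\omega(v)\ge c/(1+v^2)$, so $|\eta|\le M\omega$. Define $Q$ as $P$, with $\omega$ in place of $\eta$. Gaussians have positive spectral measures. So the spectral measure of $P$ has a density bounded by $M$ with respect to that of $Q$, which is a probability measure. This proves the first claim.

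On $[-\delta,\delta]$, the function $1/\mu$ agrees with a smooth compactly supported function. Thus $\hat\zeta\triangleq\hat\omega/\mu$ defines $\zeta\in\mathcal L_1$, and as above $\gamma*\omega=g*\zeta$.

Let $s>1$. Then $g'$ is Hölder continuous with some exponent $\beta>0$. So $|g'(u)|\le Ce^{-\alpha|u|}/h+Ch^\beta$ for $0<h\le1$, and $g'\in\mathcal L_1$. Approximate $v\mapsto\tau\int_{-\infty}^v\zeta$ within $1/n$ by a step function that starts from zero and jumps by $\pm1/n$ whenever the difference reaches $\pm1/n$. There are at most $n\tau\|\zeta\|_1$ jumps. Replace $\tau\zeta$ by these point masses. By integration by parts, this changes $\tau g*\zeta$ by at most $(1+\|g'\|_1)/n$. $\square$

The remainder $R$ is estimated through Gaussian averages, which dominate Rademacher's averages up to a constant.

**Lemma 4.2** *Let $N\ge2$ be an integer, $\sigma\ge1$, and $h:\mathbb R\to[-1,1]$ be $\sigma$-Lipschitz. Let $[u]$ be the point of $[-N,N]$ nearest to $u$. For all $\mathbf t_1,\dots,\mathbf t_N\in\mathbb R^d$,*
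$$\mathbb E\sup_{\mathbf x}\Big|\sum_{i=1}^NZ_i\,h\big([\ln\|\mathbf x-\mathbf t_i\|^2]\big)\Big|\le C\sqrt{N(\ln N+D(\sigma))}.$$

**Proof.** Classify the points $\mathbf x$ by their nearest center $\mathbf t_j$ and by the integer part $\nu$ of $[\ln\|\mathbf x-\mathbf t_j\|^2]$. There are at most $N(2N+1)$ classes. The supremum over each class is a $\sqrt N$-Lipschitz function of $(Z_i)$. By Gaussian concentration, it suffices to bound its expectation by $C\sqrt{ND(\sigma)}$.

If $\nu=N$, all terms are constant on the class. Otherwise, on the class we have $\|\mathbf x-\mathbf t_j\|^2<e^{\nu+1}$, and the $i$-th function equals
$$h_i(\mathbf x)\triangleq h\big(\min\{N,\ln\max\{\|\mathbf x-\mathbf t_i\|^2,e^\nu\}\}\big).$$
Translate and rescale so that $\mathbf t_j=\mathbf 0$ and $e^\nu$ becomes 1. Then $\|\mathbf x\|\le2$. As a function of $q=\|\mathbf x-\mathbf t_i\|^2$, $h_i$ has slope at most $\sigma/\max\{q,1\}$, which on this ball is at most $C\sigma/(1+\|\mathbf t_i\|)$.

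Put $\tilde{\mathbf x}\triangleq(\mathbf x,\|\mathbf x\|^2)$. Then $q=\|\mathbf t_i\|^2+\langle\tilde{\mathbf x},(-2\mathbf t_i,1)\rangle$. Hence there are unit vectors $\mathbf w_i\in\mathbb R^{d+1}$ with
$$|h_i(\mathbf x)-h_i(\mathbf x')|\le C\sigma|\langle\tilde{\mathbf x}-\tilde{\mathbf x}',\mathbf w_i\rangle|,\qquad\|\tilde{\mathbf x}\|\le5.$$
Gaussian comparison (Theorem 7.2) gives the bound $C\sigma\sqrt N$, which suffices if $\sigma^2\le d$.

Let $\sigma^2>d$. The vectors $(\langle\tilde{\mathbf x},\mathbf w_i\rangle)_i$ lie in an ellipsoid with at most $d+1$ semiaxes $a_j$, where $\sum_j a_j^2\le25N$. By comparison of volumes, it is covered by $\prod_j3\max\{1,a_j/r\}$ balls of radius $r$. By Jensen's inequality, the vectors $(h_i(\mathbf x))_i$ have a $t\sqrt N$-net of log-cardinality at most $Cd\ln(2+\sigma^2/(dt^2))$. Dudley's integral over $0<t\le2$ concludes the proof. $\square$

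**Lemma 4.3** *Let $N\ge n$, and suppose that $d\le n$ or $N=n$. For all $\mathbf t_1,\dots,\mathbf t_N$,*
$$\frac1N\,\mathbb E\Big\|\sum_{i=1}^NZ_iR(\cdot-\mathbf t_i)\Big\|_\infty\le C\sqrt L\,\varepsilon\sqrt{\frac{n\ln N}{N\ln n}}.\tag2$$

**Proof.** By (1) and the decay of $V$, we have $|g-g*V_{\sigma_0}|\le C/N$ outside $(-N,N)$. So truncating the argument as in Lemma 4.2 costs $C/N$, which is negligible.

Expand $g-g*V_{\sigma_0}=\sum_{\ell\ge1}g*(V_{\sigma_\ell}-V_{\sigma_{\ell-1}})$. The $\ell$-th term is bounded by $C\sigma_\ell^{-s}$, and by Theorem 7.3 it is $C\sigma_\ell^{1-s}$-Lipschitz. Also $D(\sigma_\ell)\ge c\ln n$. Lemma 4.2 and the trivial bound $\mathbb E\sum|Z_i|\le N$ show that the truncated average is at most
$$C\sqrt{\frac{\ln N}{N\ln n}}\;S,\qquad S\triangleq\sum_{\ell\ge1}\sigma_\ell^{-s}\min\{\sqrt N,\sqrt{D(\sigma_\ell)}\}.$$

It remains to show that $S\le C\sigma_*^{-s}\sqrt{D(\sigma_*)}$. For $s>1$, this follows from $D(2\sigma)\le4D(\sigma)$. For $s<1$ we consider two groups of terms.

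- Let $\sigma_\ell\le\sigma_*$. If $\sigma_*=\ln n$, there are boundedly many such terms. Otherwise $\sigma_*^2\le d$, and the terms are bounded by the geometric sequence $\sigma_\ell^{1-s}$.
- Let $\sigma_\ell>\sigma_*$. If $d\le n$, then $\sigma_*^2\ge d$ and $D(\sigma_\ell)\le CD(\sigma_*)\ln(2\sigma_\ell/\sigma_*)$. If $d>n$, then $N=\sigma_*^2\le CD(\sigma_*)$.

In each case the sum has the required bound. $\square$

### 4.2 Upper bounds

**Theorem 4.4** *Let $\phi\in\Phi^s$ and $\lambda\in\mathcal L_1(\mathbb R^d)$. There exist $n'$, centers $\mathbf t_i$, widths $b_i>0$, and $c_i\in\{-1,1\}$ such that*
$$\Big\|k*\lambda-\frac{\|\lambda\|_1}n\sum_{i=1}^{n'}c_i\,\phi\big(\|\cdot-\mathbf t_i\|^2/b_i\big)\Big\|_\infty\le C\|\lambda\|_1\sqrt L\,\varepsilon .$$
*Moreover:*

*i) if $d\le\sqrt n$ or $s<1$, then $n'=n$ and all $b_i=1$, as in Theorem 3.1;*

*ii) otherwise, $n\le n'\le n+Cn^{3/4}$ and $b_1=\dots=b_n=1$.*

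**Proof.** Assume $\|\lambda\|_1=1$. Draw $N$ independent points $\mathbf t_i$ with density $|\lambda|$, and let $c_i\triangleq\operatorname{sgn}\lambda(\mathbf t_i)$. The sampling error is the sum of an $R$-part and a $P$-part. By symmetrization, the expected supremum norm of the $R$-part obeys the bound (2). By Lemma 4.1, the expected $\mathcal H$-norm of the $P$-part is at most $M/\sqrt N$. Recall that $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal H}$.

*Case $s<1$, $d>\sqrt n$.* Here $M\le Cn^{(1-s)/4}\le C\sqrt n\,\varepsilon$, so a sample of size $N=n$ suffices.

*Case $d\le\sqrt n$.* Start with a sample of size $2^Jn$, with $J$ so large that its error is at most $\varepsilon$. We halve it $J$ times, as in [8]. To control both parts together, we append coordinate vectors to the elements of $\mathcal H$, as in [14].

Let $N$ be the current size. The kernel $k$ is Hölder continuous and decays polynomially. Let $X$ be the union of $N^{-C}$-nets of the balls of radius $N^C$ about the $\mathbf t_i$. Then $\ln|X|\le Cd\ln N$, and the supremum norm of any sum $\sum\pm k(\cdot-\mathbf t_i)$ exceeds its maximal modulus on $X$ by at most 1.

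Let $\mathcal H_0$ be the span of the $P(\cdot-\mathbf t_i)$ in $\mathcal H$. In $\mathbb R^N\oplus\mathcal H_0\oplus\mathbb R$, apply Theorem 7.1 to the vectors $(\mathbf e_i,\,c_iP(\cdot-\mathbf t_i)/M,\,1)$ and the seminorm
$$(\mathbf a,h,\beta)\mapsto\max_{\mathbf x\in X}\Big|\sum_ia_ic_iR(\mathbf x-\mathbf t_i)+Mh(\mathbf x)\Big|+|\beta|.$$
For a standard Gaussian $h\in\mathcal H_0$, every $h(\mathbf x)$ has variance at most 1. By Lemma 4.3, we obtain signs $\chi_i$ with
$$\frac1N\Big\|\sum_i\chi_ic_ik(\cdot-\mathbf t_i)\Big\|_\infty+\frac1N\Big|\sum_i\chi_i\Big|\le C\sqrt L\,\varepsilon\sqrt{\frac{n\ln N}{N\ln n}}+\frac{CM\sqrt{d\ln N}}N.\tag3$$
Changing $|\sum\chi_i|/2$ signs makes their sum zero and affects only the constant. Keeping the points with $\chi_i=1$ then changes the sample average by at most the right side of (3). Summing over $N=2n,4n,\dots$ gives $C\sqrt L\,\varepsilon+Cn^{-13/20}\sqrt{\ln n}$, as required.

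*Case $s>1$, $d>\sqrt n$.* By Markov's inequality, some sample of size $n$ has an $R$-part bounded by $C\sqrt L\,\varepsilon$ and a $P$-part $r$ with $\|r\|_{\mathcal H}\le3M/\sqrt n$. We correct $r$ greedily (cf. [15]).

Let $\tau\triangleq n^{-11/20}$. As long as $|r(\mathbf x)|\ge\tau$ for some $\mathbf x$, subtract $\tau\operatorname{sgn}(r(\mathbf x))\,Q(\cdot-\mathbf x)$ from $r$. This lowers $\|r\|_{\mathcal H}^2$ by $2\tau|r(\mathbf x)|-\tau^2\ge\tau^2$. So, after at most $9M^2/(n\tau^2)\le Cn^{3/10}$ steps, we have $\|r\|_\infty\le\tau$. Replace each correction by the sum given in Lemma 4.1. Altogether this uses at most $Cn^{3/4}$ units and adds an error of at most $Cn^{-7/10}$. $\square$

### 4.3 Lower bounds

We call $\phi\in\Phi^s$ *lacunary* if, for some $\kappa>0$ and some affine function $l$,
$$\phi(q)=l(q)+\kappa\sum_{j\ge0}2^{-js}\cos(2^jq),\qquad0\le q\le15.\tag4$$
The series belongs to $\mathcal C^s$, so such profiles exist and can have compact support. For $s>1$ they can also be nonincreasing: take $l$ decreasing and $\kappa$ small.

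For $\mathbf z\in\{-1,1\}^m$ and $\mathbf a\in\{0,1\}^m$, let $\mathbf z^{\mathbf a}\triangleq\prod_jz_j^{a_j}$ be the Walsh functions. For $m+p<d$ and a unit vector $\mathbf y\in\mathbb R^p$, we write $f(\mathbf z,\mathbf y)$ for the value of $f$ at $(\mathbf z/\sqrt m,\mathbf y,\mathbf 0)\in\mathbb R^d$.

**Lemma 4.5** *Let $\phi$ be lacunary, $\sigma\ge m$ a power of 2, $\mathbf a\in\{0,1\}^m$, and $\mathbf u\in\mathbb R^p$ with $\|\mathbf u\|\le2\sigma$. There is a measure $\lambda$ of total variation at most 1 such that*
$$(k*\lambda)(\mathbf z,\mathbf y)=\tfrac\kappa2\,\sigma^{-s}\,\mathbf z^{\mathbf a}\sin\langle\mathbf y,\mathbf u\rangle\qquad\text{for all }\mathbf z,\mathbf y.$$

**Proof.** For $0\le q\le8$ and $\vartheta\in\mathbb R$, (4) gives
$$\frac1\pi\int_0^{2\pi}\phi(q+v)\cos(\sigma v-\vartheta)\,dv=\kappa\sigma^{-s}\cos(\sigma q+\vartheta)+\text{const},$$
where the constant does not depend on $q$. Let $q$ be the squared distance from $(\mathbf z/\sqrt m,\mathbf y)$ to
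$$\mathbf t_\pm\triangleq-\tfrac1{2\sigma}\big(\tfrac\pi2\sqrt m\,\mathbf a,\ \pm\mathbf u\big).$$
Both points have norm at most $\sqrt2$, so $q\le8$. The integral is a mixture of the translates of $k$ centered at $(\mathbf t_\pm,\sqrt v,\mathbf 0)$, with total variation at most 2. One value of $\vartheta$ gives, for both signs,
$$\sigma q+\vartheta=\tfrac\pi2\textstyle\sum_ja_j(z_j-1)\pm\langle\mathbf y,\mathbf u\rangle-\tfrac\pi2 .$$
The cosine is then $\pm\mathbf z^{\mathbf a}\sin\langle\mathbf y,\mathbf u\rangle$. Take one quarter of the difference of the two mixtures. $\square$

For the rest of this section, let $d\ge5\ln n$ and $p\triangleq\lfloor\min\{d,\sigma_*^2\}/2\rfloor$. Let $\sigma$ be the power of 2 in $[2\sigma_*,4\sigma_*)$, and let $m$ be an integer with $\log_2n\le m\le2\ln n$. Then
$$m\le p\le n,\qquad m\le\sigma,\qquad m+p<d,\qquad\ln(1+\sigma^2/p)\le CL,\qquad\sigma^{2s}\le Cp(\ln n)^{2s}.\tag5$$
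We test functions on $T\triangleq\{-1,1\}^m\times Y$, where $Y\triangleq\{\pm p^{-1/2}\}^p$. Note that $\ln|T|\le Cp$.

The next lemma shows that, when $L$ is bounded, a bounded amount of information per parameter describes a network with the accuracy we need. The estimator is of multilevel Monte Carlo type [16].

**Lemma 4.6** *Let $\phi\in\Phi^s$, $2\le A\le n^{1/5}$, and $\tau\triangleq\sigma^{-s}/\sqrt{An}$. Let $F$ be a random network with finitely many values in $\Sigma_n$. From $F$ and independent randomness, one can generate a function $\tilde F$ on $T$ such that*
$$\mathbb E\max_{\mathbf y\in Y}|\tilde F(\mathbf z,\mathbf y)-F(\mathbf z,\mathbf y)|\le C(\tau\sqrt p+n^{-2/3}),\qquad I(F;\tilde F)\le Cnp\,(L+\ln A).$$
*Here $\mathbf z$ is uniform and independent of everything else.*

**Proof.** *Step 1: reduction to ridge functions.* Let $\boldsymbol\xi\triangleq(\mathbf z/\sqrt m,\mathbf y)/\sqrt2$, a unit vector. The squared distance from the test point to a center $\mathbf t$ is $(2+\|\mathbf t\|^2)(1-\langle\boldsymbol\xi,\mathbf w\rangle)$, where $\mathbf w\in\mathbb R^{m+p}$ depends only on $\mathbf t$ and $\|\mathbf w\|\le1$. So every unit has the form $g(v+\ln(1-\langle\boldsymbol\xi,\mathbf w\rangle))$ with $v\in\mathbb R$.

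Let $\chi$ be smooth, with compact support in $(-2,1)$, and equal to 1 on $[-1,0.99]$. The functions
$$\psi_v(u)\triangleq\chi(u)\,g(v+\ln(1-u))$$
are bounded in $\mathcal C^s$, uniformly in $v$. If $\langle\boldsymbol\xi,\mathbf w\rangle>0.99$ for some $\mathbf y$, then the cosine of the angle between $\mathbf z$ and the first block of $\mathbf w$ exceeds $\sqrt{0.96}$. By Hoeffding's inequality, this has probability at most $e^{-0.48m}\le n^{-2/3}$. So, at a cost $Cn^{-2/3}$, we may replace $F$ by $\sum_ic_i\psi_{v_i}(\langle\boldsymbol\xi,\mathbf w_i\rangle)$.

By (1) and Hölder continuity, the family $\{\psi_v\}$ has a uniform $1/n$-net of cardinality $n^C$. Move each $v_i$ to this net, and round each $c_i$ toward zero to a multiple of $n^{-2}$. This costs $C/n$. The list $(c_i,v_i)_i$ now takes at most $e^{Cnp}$ values.

Write $\psi_{v_i}=\sum_{\ell\ge0}\psi_i^\ell$, where $\psi_i^0\triangleq\psi_{v_i}*V_{\sigma_0}$ and $\psi_i^\ell\triangleq\psi_{v_i}*(V_{\sigma_\ell}-V_{\sigma_{\ell-1}})$ for $\ell\ge1$. Let $F^\ell$ be the corresponding parts of the network.

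*Step 2: the lowest frequencies.* By Theorem 7.3, the $j$-th Taylor coefficient of $\psi_i^0$ is bounded by $C\sigma_0^j/j!$. Hence $\psi_i^0(\langle\cdot,\mathbf w_i\rangle)$ has norm at most $Ce^{\sigma_0}\le Cn^{1/20}$ in the RKHS of the kernel $\exp(\sigma_0(\langle\boldsymbol\xi,\boldsymbol\xi'\rangle-1))$.

Sample $\lceil\sqrt n\rceil$ terms with probabilities proportional to $|c_i|$. For some outcome, the resulting sum is within $Cn^{-1/5}$ of $F^0$ in this norm. Record its indices, and record its directions with precision $n^{-2}$. Then approximate the residual within $\tau\sqrt p$ on $T$, by Theorem 7.2 iv). By (5), the logarithm of the number of possible records is at most
$$C\sqrt n\,p\ln n+Cn^{-2/5}\tau^{-2}\le Cnp.$$
Thus a variable $\Theta$, which is a function of $F$ with at most $e^{Cnp}$ values, determines the list $(c_i,v_i)_i$ and determines $F^0$ within $\tau\sqrt p+C/n$.

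*Step 3: the other frequencies.* For $\ell\ge1$, define
$$\tilde\psi_i^\ell\triangleq\sum_{j\ge0}\frac{(-1)^j}{j!\,(2\sigma_\ell^2)^j}\,(\psi_i^\ell)^{(2j)}.$$
By Theorem 7.3, $\|\tilde\psi_i^\ell\|_\infty\le C\sigma_\ell^{-s}$. Comparing Fourier transforms gives $\mathbb E\,\tilde\psi_i^\ell(u+Z_1/\sigma_\ell)=\psi_i^\ell(u)$.

Put $\rho_\ell\triangleq\sigma_\ell/\sigma$ and
$$n_\ell\triangleq\begin{cases}\lceil An\rho_\ell^{-1-s}\rceil,&\rho_\ell\le1,\\ \lceil An\rho_\ell^{-s}\rceil,&1<\rho_\ell^s\le An.\end{cases}$$
Discard the higher levels, at a cost $C\tau$. We shall use the bound
$$\sum_{\rho_\ell\le1}\rho_\ell^{1-s}\le C.\tag6$$
For $s<1$ this is a geometric sum. For $s>1$ it holds because $\rho_\ell\ge c$.

At level $\ell$, draw $n_\ell$ independent indices $i$, with probabilities proportional to $|c_i|$. For each draw, observe $\mathbf w_i+\mathbf Z/\sigma_\ell$, with a fresh standard Gaussian vector $\mathbf Z$. Estimate $F^\ell$ by the average, over the draws, of
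$$\Big(\sum_j|c_j|\Big)\operatorname{sgn}(c_i)\,\tilde\psi_i^\ell\big(\langle\boldsymbol\xi,\mathbf w_i+\mathbf Z/\sigma_\ell\rangle\big).$$
(If all $c_i$ vanish, use the estimate 0.) As $\|\boldsymbol\xi\|=1$, this estimate is unbiased. Given $F$, the total error at each point is subgaussian, with variance parameter at most
$$C\sum_\ell\frac{\sigma_\ell^{-2s}}{n_\ell}\le C\tau^2\Big(\sum_{\rho_\ell\le1}\rho_\ell^{1-s}+\sum_{\rho_\ell>1}\rho_\ell^{-s}\Big)\le C\tau^2.$$
Its expected maximal modulus on $T$ is therefore at most $C\tau\sqrt p$. Adding the approximation of $F^0$ defines $\tilde F$ and proves the first claim.

*Step 4: the information.* Given $\Theta$, the indices drawn in Step 3 are independent of $F$. Suppose that $i$ is drawn $n_{i\ell}$ times at level $\ell$, and let $S_i\triangleq\sum_\ell n_{i\ell}\rho_\ell^2$. The observations of $\mathbf w_i$ are equivalent to a single one with noise variance $1/(\sigma^2S_i)$. The chain rule, Theorem 7.4 i), and (5) give
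$$I(F;\tilde F)\le Cnp+\frac{m+p}2\,\mathbb E\sum_i\ln\Big(1+\frac{\sigma^2S_i}{m+p}\Big)\le CnpL+p\,\mathbb E\sum_i\ln(1+S_i).$$
Let $\beta\triangleq\min\{1,s/4\}$. As the $n_{i\ell}$ are integers,
$$(1+S_i)^\beta\le1+\sum_{\rho_\ell\le1}n_{i\ell}\rho_\ell^2+\sum_{\rho_\ell>1}n_{i\ell}\rho_\ell^{2\beta}.$$
By (6) and the choice of $n_\ell$, the average of the right side over $i$ is at most $CA$. Jensen's inequality yields $\sum_i\ln(1+S_i)\le Cn\ln A$. $\square$

**Theorem 4.7** *If $\phi\in\Phi^s$ is lacunary and $d\ge5\ln n$, then $E_{n,d}\ge c\,\varepsilon/\sqrt L$.*

**Proof.** Choose $m$ so that $N\triangleq2^m\in[C_1Ln,2C_1Ln)$, where $C_1\ge1$ will be fixed last. Let $U=(\mathbf u_{\mathbf a})$ consist of independent uniform elements of $\{-1,1\}^p$, indexed by $\mathbf a\in\{0,1\}^m$. For $0<\delta\le1$, Lemma 4.5 provides $f_U=k*\lambda_U$, with $\lambda_U$ of total variation at most 1, such that
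$$f_U(\mathbf z,\mathbf y)=\frac{\kappa\sigma^{-s}}{2N}\sum_{\mathbf a}\mathbf z^{\mathbf a}\sin(\delta\langle\mathbf y,\mathbf u_{\mathbf a}\rangle)=\Lambda\big(\langle\mathbf y,G(\mathbf z)\rangle+e(\mathbf z,\mathbf y)\big),$$
where
$$\Lambda\triangleq\frac{\kappa\delta\sigma^{-s}}{2\sqrt N},\qquad G(\mathbf z)\triangleq\frac1{\sqrt N}\sum_{\mathbf a}\mathbf z^{\mathbf a}\mathbf u_{\mathbf a}.$$
Here $\sqrt N\,e(\mathbf z,\mathbf y)$ is a sum of $N$ independent symmetric variables, bounded in modulus by $\delta\langle\mathbf y,\mathbf u_{\mathbf a}\rangle^2$. Bernstein's inequality for subexponential variables [17] gives
$$\mathbb E\max_T|e|\le C\delta(\sqrt p+p/\sqrt N)\le C\delta\sqrt p.$$
Fix $\delta$ so that this is at most $\sqrt p/100$.

Suppose that $E_{n,d}<\Lambda\sqrt p/100$. For each $U$, choose a network $F_U$ with error below this value. Apply Lemma 4.6 with $A\triangleq C_2N/n$. If $C_2$ is a large constant, chosen independently of $C_1$, and $n$ is large, then the error in that lemma is at most $\Lambda\sqrt p/100$. Hence
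$$\mathbb E\max_{\mathbf y\in Y}\big|\Lambda^{-1}\tilde F(\mathbf z,\mathbf y)-\langle\mathbf y,G(\mathbf z)\rangle\big|\le0.03\sqrt p.$$

Each coordinate of $G(\mathbf z)$ has second moment 1 and fourth moment at most 3. So $\mathbb E\max_{\mathbf y\in Y}\langle\mathbf y,G(\mathbf z)\rangle\ge\sqrt{p/3}$. Let $\mathbf y(\mathbf z)$ maximize $\tilde F(\mathbf z,\cdot)$ on $Y$. Then
$$\mathbb E\sum_{\mathbf z}\langle\mathbf y(\mathbf z),G(\mathbf z)\rangle\ge N\sqrt p\,(3^{-1/2}-0.06)\ge\tfrac12N\sqrt p.$$
For any *fixed* map $\mathbf y(\cdot)$, the sum on the left is a linear form in the independent signs of $U$. By orthogonality of the Walsh functions, its squared coefficients add up to $N$. Theorem 7.4 ii) gives $\frac12N\sqrt p\le\sqrt{2N\,I(U;\tilde F)}$. By data processing and Lemma 4.6,
$$\frac{Np}8\le I(U;\tilde F)\le Cnp\Big(L+\ln\frac{C_2N}n\Big).$$
This is impossible when $C_1$ is large. So $E_{n,d}\ge\Lambda\sqrt p/100\ge c\,\varepsilon/\sqrt L$. $\square$

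**Corollary 4.8** *Let $d\ge5\ln n$. Every $\phi\in\Phi^s$ satisfies $E_{n,d}\le C\sqrt L\,\varepsilon$, and one compactly supported $\phi\in\Phi^s$, independent of $n$ and $d$, satisfies $E_{n,d}\ge c\,\varepsilon/\sqrt L$. For $d\ge\ln^2n$ the two bounds have the same order.*

**Proof.** Apply Theorem 4.4 with $\lfloor n/2\rfloor$ in place of $n$; the resulting network belongs to $\Sigma_n$. Then use Theorem 4.7. $\square$

If $s>1$ and $d=o(\ln^2n)$, then $\sqrt{dL}=o(\ln n)$, so the error has a smaller order than its supremum over all dimensions and profiles in $\Phi^s$. Therefore the threshold $\ln^2n$ is also exact in order.

## 5 Application to other radial-basis-function schemes

Let $E^*_{n,d}$ be defined as $E_{n,d}$, with approximants $\sum_{i=1}^n\phi_i(\|\mathbf x-\mathbf t_i\|)$ whose profiles $\phi_i$ are arbitrary. Clearly $E^*_{n,d}\le E_{n,d}$. When $d$ is at least proportional to $n$, a reflection argument bounds $E^*_{n,d}$ from below.

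**Lemma 5.1** *Let $N\ge2n$, $r>0$, and let $\mathbf z$ be a random vector in $\mathbb R^m$. Suppose that $|f(\mathbf z,r\mathbf y,\mathbf 0)-\langle\mathbf y,G(\mathbf z)\rangle|\le\eta$ for all unit $\mathbf y\in\mathbb R^N$, and that $\mathbb E\,GG^\top\succeq\beta^2\mathrm{Id}$. Then every sum $F$ of $n$ radial functions satisfies $\|f-F\|_\infty\ge\beta\sqrt{N/2}-\eta$.*

**Proof.** Let $\Pi$ project $\mathbb R^N$ onto the orthogonal complement of the $\mathbb R^N$-components of the centers. Then $\mathbb E\|\Pi G\|^2\ge\beta^2N/2$. Choose $\mathbf z$ with $\|\Pi G(\mathbf z)\|^2\ge\beta^2N/2$, and let $\mathbf y\triangleq\Pi G/\|\Pi G\|$. The two points $(\mathbf z,\pm r\mathbf y,\mathbf 0)$ are equidistant from every center, so $F$ agrees at them. The values of $f$ differ by at least $2\|\Pi G\|-2\eta$. $\square$

**Corollary 5.2** *If $s>1$, $\phi$ is lacunary, and $d\ge5n$, then $E^*_{n,d}$ has the exact order $(\ln n)^{1-s}/\sqrt n$.*

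**Proof.** Take $N=2^m\in[2n,4n)$ and a power of two $\sigma\in[m,2m)$. Average the functions of Lemma 4.5 over $\mathbf a$, with $p=N$ and $\mathbf u=\sigma\mathbf e_{\mathbf a}$. Lemma 5.1 applies with $\beta=\kappa\sigma^{1-s}/(2N)$ and $\eta=\kappa\sigma^{2-s}/(2N)$. $\square$

The next result covers the biweight ($s=2$) and triweight ($s=3$) kernels.

**Corollary 5.3** *Let $k(\mathbf x)=(1-\|\mathbf x\|^2)_+^s$, with an integer $s\ge2$. For $d\ge5n$,*
$$c\,\frac{(\ln n)^{3/4-s}}{\sqrt n}\le E^*_{n,d}\le E_{n,d}\le C\,\frac{(\ln n)^{1-s}}{\sqrt n}.$$

**Proof.** The upper bound follows from Corollary 4.8. Let $N\triangleq2n$, and let $m$ be the least multiple of 4 above $10\ln n$. Fix a smooth $\Psi_0$ supported in $(-1,1)$, with $\Psi_0'(0)=1$. Let $\Psi(q)\triangleq m^{-s}\Psi_0(4mq-m)$. Taylor's formula gives
$$\Psi(q)=\frac{(-1)^{s+1}}{s!}\int_0^1\phi(q+1-v)\,\Psi^{(s+1)}(v)\,dv,\qquad\|\Psi^{(s+1)}\|_1\le C.$$
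As in Lemma 4.5, one extra coordinate of the centers realizes the shifts $1-v$.

Choose $\mathbf a_1,\dots,\mathbf a_N\in\{-1,1\}^m$. Place units with profile $\Psi$ and weights $\pm c/N$ at $\frac14(\mathbf a_i/\sqrt m,\pm\mathbf e_i)$. For $\mathbf z\in\{-1,1\}^m$ and a unit vector $\mathbf y$, the resulting function at $\frac14(\mathbf z/\sqrt m,\mathbf y)$ equals
$$\frac{c\,m^{1-s}}N\sum_iy_i\,\mathbf 1\{\langle\mathbf z,\mathbf a_i\rangle=0\}+O\Big(\frac{m^{2-s}}N\Big).$$
By Lemma 5.1, it suffices to make the Gram matrix of these indicators, for uniform $\mathbf z$, at least $c\,m^{-1/2}\mathrm{Id}$.

The Walsh coefficients $\alpha_S$ of $\mathbf 1\{\sum_jz_j=0\}$ vanish for odd $|S|$. For even $|S|=j$,
$$|\alpha_S|=2^{-m}\binom m{m/2}\binom{m/2}{j/2}\Big/\binom mj.$$
Let $\mathcal S\triangleq\{S:m/4\le|S|\le3m/4\}$. By Stirling's formula, each even level in $\mathcal S$ contributes at least $c\,m^{-3/2}$ to $\sum\alpha_S^2$.

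The Gram matrix dominates the matrix with entries $\sum_{S\in\mathcal S}\alpha_S^2\,\mathbf a_i^S\mathbf a_{i'}^S$, whose diagonal is at least $c\,m^{-1/2}$. For independent uniform $\mathbf a_i$, each off-diagonal entry has second moment
$$\sum_{S\in\mathcal S}\alpha_S^4\le\binom m{m/4}^{-1}\le2^{-m/2}\le n^{-3}.$$
So, for some choice of the $\mathbf a_i$, the off-diagonal part has norm at most $2n^{-1/2}$. $\square$

The Bessel kernels treated in [1] are positive semidefinite, and so are far from the worst case. For any such kernel with $k(\mathbf 0)=1$, one can take $P=Q=k$ and $\tau=1/n$ in the last case of Theorem 4.4. This gives the error $\|\lambda\|_1/n$ with at most $2n$ translates.

## 6 Discussion

**Comparison with Rademacher's complexity.** A bound of the form of [1, Theorem 4.3] is never of smaller order than $n^{-1/2}$. Theorem 4.4 goes below that order because the complexity estimate is applied only to the high-frequency part of the kernel. For $d\le\sqrt n$, the approximants are of exactly the form used in [1].

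**Remaining gaps.** For $5\ln n\le d\ll\ln^2n$, the bounds in Corollary 4.8 differ by the factor $L\le C\ln\ln n$. For truncated powers, the bounds in Corollary 5.3 differ by $(\ln n)^{1/4}$. We have not closed these gaps, and we have not treated the borderline smoothness $s=1$.

**Restrictions on the schemes.** For $s>1$ and $d>\sqrt n$, our construction uses $O(n^{3/4})$ units of varying width. We do not know whether translates alone suffice in all dimensions. Nor do we know whether the bound on the coefficients can be removed from Theorem 4.7 when $d$ is much smaller than $n$.

## 7 Appendix

In this section the constants are absolute.

**Theorem 7.1 (Vector balancing [18])** *Let $\mathcal N$ be a seminorm on a finite-dimensional Euclidean space, $\mathbf Z$ a standard Gaussian vector, and $\|\mathbf v_i\|\le2$ for $i=1,\dots,N$. There are signs $\chi_i$ with $\mathcal N(\sum_i\chi_i\mathbf v_i)\le C\,\mathbb E\,\mathcal N(\mathbf Z)$.*

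This is Banaszczyk's theorem, applied to the intersection of $\{\mathcal N\le3\,\mathbb E\,\mathcal N(\mathbf Z)\}$ with a large ball, which has Gaussian measure at least $1/2$.

**Theorem 7.2 (Gaussian processes [7, 17])** *Let $(X_t)$ and $(X'_t)$ be centered separable Gaussian processes.*

*i) (Comparison.) If $\mathbb E(X_t-X_u)^2\le\mathbb E(X'_t-X'_u)^2$ for all $t,u$, then $\mathbb E\sup X_t\le\mathbb E\sup X'_t$.*

*ii) (Dudley's integral.) $\mathbb E\sup X_t\le C\int_0^\infty\sqrt{\ln\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the $r$-covering number in the $\mathcal L_2$ metric of the process.*

*iii) (Concentration.) If $H_1,\dots,H_J$ are $b$-Lipschitz, then $\mathbb E\max_jH_j(\mathbf Z)\le\max_j\mathbb EH_j(\mathbf Z)+b\sqrt{2\ln J}$.*

*iv) (Dual Sudakov inequality.) If a positive-semidefinite kernel on a finite set $T$ is at most 1 on the diagonal, then the unit ball of its RKHS has a uniform $r$-net of log-cardinality at most $Cr^{-2}\ln(2|T|)$.*

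**Theorem 7.3 (Bernstein's inequality for derivatives [19])** *If $h$ is bounded and $\hat h$ is supported in $[-\sigma,\sigma]$, then $h$ is entire and $\|h^{(j)}\|_\infty\le\sigma^j\|h\|_\infty$ for every $j$.*

**Theorem 7.4 (Information inequalities)**

*i) [20] Let $\mathbf w_1,\dots,\mathbf w_n$ be random vectors in the unit ball of $\mathbb R^r$, not necessarily independent. If they are observed with independent noises $N(0,S_i^{-1}\mathrm{Id})$, their mutual information with the observations is at most $\frac r2\sum_i\ln(1+S_i/r)$.*

*ii) [21] Suppose that $\mathbb Ee^{tH(U,w)}\le e^{t^2v/2}$ for every fixed $w$ and every real $t$. Then $\mathbb EH(U,W)\le\sqrt{2v\,I(U;W)}$ for every finitely valued $W$ jointly distributed with $U$.*

## References

[1] G. Gnecco and M. Sanguineti, Approximation error bounds via Rademacher's complexity, *Applied Mathematical Sciences*, **2** (2008), 153–176.

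[2] F. Girosi, Approximation error bounds that use VC-bounds, in *Proc. Int. Conf. on Artificial Neural Networks* (Paris, 1995), 295–302.

[3] H. N. Mhaskar, Dimension independent bounds for general shallow networks, *Neural Networks*, **123** (2020), 142–152.

[4] H. N. Mhaskar and T. Mao, Tractability of approximation by general shallow networks, arXiv:2308.03230.

[5] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[6] H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[8] J. M. Phillips and W. M. Tai, Near-optimal coresets of kernel density estimates, arXiv:1802.01751.

[9] R. Bozzai and T. Rothvoss, Stronger coreset bounds for kernel density estimators via chaining, arXiv:2310.08548.

[10] I. J. Schoenberg, Metric spaces and completely monotone functions, *Annals of Mathematics*, **39** (1938), 811–841.

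[11] Y. Makovoz, Random approximants and neural networks, *J. of Approximation Theory*, **85** (1996), 98–109.

[12] J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365.

[13] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, Learning kernel-based halfspaces with the 0-1 loss, *SIAM J. on Computing*, **40** (2011), 1623–1646.

[14] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang, Balancing covariates in randomized experiments with the Gram–Schmidt walk design, *J. of the American Statistical Association*, **119** (2024).

[15] R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, *Advances in Computational Mathematics*, **5** (1996), 173–187.

[16] S. Heinrich, Multilevel Monte Carlo methods, in *Large-Scale Scientific Computing*, LNCS 2179, 58–67, Springer, 2001.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

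[18] W. Banaszczyk, Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, *Random Structures & Algorithms*, **12** (1998), 351–360.

[19] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[21] D. Russo and J. Zou, How much does your data exploration overfit? Controlling bias via information usage, *IEEE Trans. on Information Theory*, **66** (2020), 302–323.
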